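# The direction and size of the overfitting bias in Cox regression with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox regression overfits when the number $p$ of covariates is not small compared with the number of events. Simulations and replica calculations suggest that the resulting bias always has the same direction, and medical statisticians limit its size with a rule of thumb on the number of events per variable. We prove results of both kinds for unpenalised, correctly specified Cox regression with Gaussian covariates, in the limit where $p$ grows in proportion to the sample size $N$. Without censoring, for every ratio $0<p/N<1$ and every nonzero signal, the regression coefficients are inflated. The ratio of the inferred to the true base hazard rate then increases strictly with time, from below one to infinity. With censoring that is independent of the covariates and event times, let $\varepsilon$ be the number of covariates per event. For $\varepsilon$ below an absolute threshold, the relative bias of the coefficients lies between $-C\varepsilon^2$ and $\varepsilon+C\varepsilon^2$. The constant $C$ does not depend on the signal strength, the base hazard rate or the censoring law, and the leading coefficient 1 is optimal. We also show that the inflation depends on the signal strength, contrary to the prediction of the variational replica theory.

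## Contents

1. Introduction
2. Overfitting in the Cox model
3. The direction of the bias
4. The size of the bias
5. Applications
6. Discussion

References

Appendix A: Derivation of the order parameter equations

Appendix B: Convergence of the Cox and Breslow estimators

Appendix C: Asymptotic form of the inferred base hazard rate

## 1. Introduction

In Cox's model [1] an individual with covariates $\mathbf z\in\mathbb R^p$ has hazard rate $\lambda_0(t)e^{\boldsymbol\beta^\star\cdot\mathbf z}$. The coefficients are estimated by maximising the partial likelihood, and the integrated base hazard rate $\Lambda_0$ by Breslow's formula. Both estimators are consistent for fixed $p$, but not when $p$ is a finite fraction of the sample size $N$. The usual safeguard is to require about ten observed events per covariate. This rule comes from simulations [2], and has been questioned on the basis of further simulations [3].

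Coolen, Barrett, Paga and Perez-Vicente [4] studied this regime with the replica method. They derived replica symmetric (RS) equations for the slope $\kappa$ of inferred against true coefficients, and for the inferred base hazard rate. Their simulations showed a fixed pattern: $\kappa>1$, with a base hazard rate that is too low at short times and too high at long times. A power law approximation further predicted that $\kappa$ does not depend on the signal strength.

The replica analysis has since been extended to regularisation and censoring [5–7]. Zhang, Zhou and Ye [8] derived limiting equations by Gaussian comparison, assuming the convergence of certain risk set averages. In these studies $\kappa$ is found numerically, for one data-generating model at a time. The same is true of the inflation factor in logistic regression [9], where over-confidence of the predictions has been proved for small $p/N$ [10].

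Two questions remain. Must the bias have the observed direction? And can its size be bounded from the numbers of covariates and events alone? The second question matters because the signal strength and the censoring mechanism are unknown when a study is designed. For logistic regression the answer is no: at any fixed number of events per variable, a sufficiently strong signal prevents the estimator from existing [11]. Classical bias expansions [12] keep the model fixed, so they do not address this question.

We answer both questions for Gaussian covariates in the proportional limit. Theorem 2 proves the whole observed pattern for uncensored data, at every $p/N\in(0,1)$. Theorem 3 allows arbitrary independent censoring. It shows that the worst relative bias, over all signal strengths, base hazard rates and censoring laws, is $\varepsilon+O(\varepsilon^2)$ as the number $\varepsilon$ of covariates per event tends to zero. To our knowledge neither result was known.

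There are two obstacles. One of the order parameters is a function, determined by a nonlinear equation with no explicit solution. Moreover, a small relative error in a strong signal changes hazard ratios by a large factor, so ordinary perturbation theory is not uniform.

We proceed in stages. Section 2 states the RS equations as a limit theorem, whose proof is placed in the appendices. Section 3 finds a maximum principle for the functional order parameter. Section 4 obtains uniform bounds from an entropy identity in which the unknown function and the signal strength both cancel. We close with applications and open problems.

## 2. Overfitting in the Cox model

### 2.1 Definitions

We have $N$ independent individuals with covariates $\mathbf z\sim\mathcal N(0,I_p)$. Each has an event time with integrated hazard $\Lambda_0(t)e^{Y}$, where $Y=\boldsymbol\beta^\star\cdot\mathbf z$ and $|\boldsymbol\beta^\star|=S>0$. Correlated Gaussian covariates reduce to this case by a linear map [4]. The function $\Lambda_0$ is continuous and increases strictly from $0$ to $\infty$. Cox regression is equivariant under changes of the time axis, so we measure time such that $\Lambda_0(t)=t$.

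Each individual also has a censoring time in $(0,\infty]$, independent of the covariates and the event time. We observe the smaller time $T$ and the event indicator $\Delta$. With $S$ and the censoring law fixed, we let $N\to\infty$ and write
$$
p/N\to\zeta,\qquad q=\mathrm{Prob}(\Delta=1),\qquad \varepsilon=\zeta/q .
$$
Thus $1/\varepsilon$ is the number of events per variable. We assume throughout that $0<\varepsilon<1$.

For $\boldsymbol\eta\in\mathbb R^N$ put
$$
R_N(t)=\frac1N\sum_j e^{\eta_j}1_{T_j\ge t},\qquad L_N(\boldsymbol\eta)=\frac1N\sum_i\Delta_i\,[\log R_N(T_i)-\eta_i].
$$
Cox's estimator $\hat{\boldsymbol\beta}$ minimises $L_N$ over $\eta_i=\boldsymbol\beta\cdot\mathbf z_i$. Breslow's estimator is $\hat\Lambda(t)=N^{-1}\sum_{T_i\le t}\Delta_i/R_N(T_i)$, evaluated at the minimiser.

### 2.2 The order parameter equations

Let $Z=Y/S$, and let $Q$ be a standard Gaussian variable independent of $(Z,T,\Delta)$. Brackets $\langle\cdot\rangle$ denote averages over these variables, and $\|\cdot\|$ is the $L^2$ norm. For a square integrable function $\xi$ of $(Z,T,\Delta,Q)$ define $\xi^\perp=\xi-\langle\xi Z\rangle Z$ and
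$$
R_\xi(t)=\langle e^{\xi}1_{T\ge t}\rangle,\qquad \mathcal L(\xi)=\langle\Delta[\log R_\xi(T)-\xi]\rangle .
$$
Note that $R_Y(t)\,dt=\mathrm{Prob}(T\in dt,\Delta=1)$. We also need the convex cone
$$
\mathcal C=\{\xi:\ \sqrt{1-\zeta}\,\|\xi^\perp\|\le\langle\xi Q\rangle\}.
$$

**Theorem 1.** *Under the assumptions of Section 2.1, $\mathcal L$ has a unique minimiser $\xi$ on $\mathcal C$. It lies on the boundary of $\mathcal C$ and has $\langle\xi\rangle=0$. There are numbers $\kappa\in\mathbb R$ and $v,\tau>0$ with $\|\xi^\perp\|^2=(1-\zeta)v^2$ such that*
$$
\xi=\kappa Y+vQ+\tau g,\qquad g=\Delta-\mu,\qquad \mu=\Lambda(T)e^{\xi},\tag{1}
$$
$$
\Lambda(t)=\int_0^t r(t')\,dt',\qquad r=R_Y/R_\xi,\tag{2}
$$
$$
\langle gY\rangle=0,\qquad \tau\langle\mu a\rangle=\zeta,\qquad \tau^2\langle g^2\rangle=\zeta v^2,\qquad\text{where } a=\frac1{1+\tau\mu}.\tag{3}
$$
*The Cox estimator exists with probability tending to one. In probability,*
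$$
\hat{\boldsymbol\beta}\cdot\boldsymbol\beta^\star/S^2\to\kappa,\qquad |\hat{\boldsymbol\beta}-\kappa\boldsymbol\beta^\star|\to v,\qquad \hat\Lambda(t)\to\Lambda(t),
$$
*the last limit holding for every $t$ with $\mathrm{Prob}(T>t)>0$.*

Equations (1)–(3) are the RS equations of [4, 6]. In the notation of [4], $w=\kappa S$, $\tilde u^2=\tau$, and the Lambert function appearing there is $\tau\mu$. We prove Theorem 1 in Appendices A and B so that our conclusions apply to the estimators themselves.

The relative bias of the coefficients is $\kappa-1$. The function $r$ is the ratio of the inferred to the true base hazard rate. By (2), $\langle\mu\rangle=q$.

### 2.3 Some identities

The true counterparts of $\mu$ and $g$ are $\mu_0=Te^Y$ and $g_0=\Delta-\mu_0$. The logarithmic $Z$-derivative of the joint density of $(Z,T,\Delta)$ is $Sg_0-Z$. At fixed $(T,\Delta,Q)$, equation (1) gives $\partial g/\partial Z=-\kappa S\mu a$, which is bounded. Integration by parts in $\langle gZ\rangle=0$ therefore gives
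$$
\kappa\,\langle\mu a\rangle=\langle g\,g_0\rangle .\tag{4}
$$

Let $\langle\cdot\rangle_t$ denote averages conditioned on an event at time $t=e^x$. Whatever the censoring law, $s=\log\mu_0=x+Y$ then has density proportional to
$$
\exp\big[s-e^s-(s-x)^2/2S^2\big].\tag{5}
$$
Put $m_0(x)=\langle\mu_0\rangle_t$. We differentiate this at fixed $s$ and at fixed $Y$, and separately integrate by parts in (5). This gives
$$
m_0'=\frac{\mathrm{Cov}_t(\mu_0,s)}{S^2}=m_0-\mathrm{Var}_t(\mu_0)>0,\qquad \mathrm{Cov}_t(\mu_0,s)=1-\frac{\mathrm{Var}_t(Y)}{S^2}.\tag{6}
$$

Integration by parts also gives $\langle\mu_0^{j+1}\rangle_t=\langle\mu_0^j[j+1+(x-s)/S^2]\rangle_t$. For $j\ge1$ we use $-se^{js}\le1$ and Hölder's inequality to bound the moments. Since $s$ increases stochastically with $x$, we obtain as $x\to\infty$
$$
\langle\mu_0^j\rangle_t=O(x^j)\ \ (j>0),\qquad \langle|s|\rangle_t=O(\log x),\qquad m_0=x/S^2+O(\log x).\tag{7}
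$$

## 3. The direction of the bias

**Theorem 2.** *In the setting of Section 2.1, suppose there is no censoring. For every $\zeta\in(0,1)$ and $S>0$:*

*(i) The coefficients are inflated: $\kappa>1$.*

*(ii) The ratio $r(t)$ increases strictly, from $r(0)\in(0,1)$ to infinity. In particular, $\Lambda-\Lambda_0$ changes sign exactly once on $(0,\infty)$, from negative to positive.*

*(iii) As $t\to\infty$, $\log\Lambda=\rho_\infty\log\Lambda_0+O(\log\log\Lambda_0)$, where $\rho_\infty=\frac12\big(\kappa+\sqrt{\kappa^2+4\tau/S^2}\big)$.*

Part (iii) confirms the exponent found by a formal expansion in [4], and is proved in Appendix C. We now prove (i) and (ii).

### 3.1 The local exponent

In this section primes denote derivatives with respect to $x=\log t$. Define
$$
\rho=(\log\Lambda)'=tr/\Lambda,\qquad m=\langle\mu\rangle_t .
$$
These functions are positive, and are smooth by repeated use of (1) and (2). Since $g\le1$, $\langle e^\xi\rangle$ is finite. Hence $r(0)=\langle e^Y\rangle/\langle e^\xi\rangle$ is positive and finite, and $\rho\to1$ as $x\to-\infty$.

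Without censoring, $\mu_0$ is a unit exponential variable independent of $(Y,Q)$. At fixed $(Y,Q)$ we have $\partial\mu/\partial x=\rho\mu a$. So $\langle gg_0\rangle=\langle\mu(\mu_0-1)\rangle=\langle\rho\mu a\rangle$, and (4) becomes
$$
\kappa=\langle\rho\,\mu a\rangle/\langle\mu a\rangle .\tag{8}
$$
The inflation factor is thus a weighted average of the local exponent $\rho$.

The density of $\log T$ is $tR_Y(t)$, so $R_\xi'=-tR_Y\,m/\Lambda$. Using (2) we find
$$
(\log R_\xi)'=-\rho m,\qquad (\log r)'=\rho m-m_0,\qquad (\log\rho)'=1-\rho+\rho m-m_0 .\tag{9}
$$

The next lemma supplies the boundary condition at long times.

**Lemma 1.** *There is no $\delta\in(0,\kappa)$ for which $\Lambda(t)=O(t^{\kappa-\delta})$ as $t\to\infty$.*

*Proof.* By (1), $\mu\le\Lambda(T)T^{-\kappa}\mu_0^\kappa e^{vQ+\tau}$. So (7) gives $m=O(x^\kappa\Lambda t^{-\kappa})$. If $\Lambda=O(t^{\kappa-\delta})$, then $\int^\infty\rho m\,dx$ is bounded by a multiple of $\int^\infty(\log t)^\kappa t^{-\kappa}d\Lambda(t)$, which is finite. By (9), $R_\xi$ would have a positive limit. But $R_\xi(t)\to0$ by its definition. ∎

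**Lemma 2.** *Write $[F]=\langle\mu F\rangle_t/m$. For each $t$ there is a function $k(s)$ with $0<k<1$ such that*
$$
\big(\log(m/m_0)\big)'=\big[(1-k)(\rho a-1)+ka(\rho-\kappa)\big].\tag{10}
$$

*Proof.* Write also $[F]_0=\langle\mu_0F\rangle_t/m_0$. The conditional density of $Y$ has logarithmic $x$-derivative $m_0-\mu_0$. Therefore
$$
m'/m=\rho[a]+m_0-[\mu_0],\qquad m_0'/m_0=1+m_0-[\mu_0]_0 .
$$
Under $[\cdot]_0$ the variable $s$ has a density $f$ with $-d\log f/ds=e^s+s/S^2+\text{const}$. This expression has mean zero. Following Stein [13], put
$$
k(s)=\frac1{f(s)}\int_s^\infty\big(e^{u}-[\mu_0]_0\big)f(u)\,du .
$$
Then
$$
1-k(s)=\frac1{S^2f(s)}\int_s^\infty\big(u-[s]_0\big)f(u)\,du .
$$
Both integrals are positive, being tail integrals of centred increasing functions. So $0<k<1$.

Integration by parts gives $[(\mu_0-[\mu_0]_0)F]_0=[k\,\partial_sF]_0$. We take $F=\mu/\mu_0$, for which $\partial_s\log F=\kappa a-1$ at fixed $(t,Q)$. This yields $[\mu_0]-[\mu_0]_0=[k(\kappa a-1)]$, and (10) follows. ∎

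### 3.2 A maximum principle

Let $\rho_c=\min(1,\kappa)$. Consider a point where $\rho'=0$ and $\rho\le\rho_c$. There (9) gives $\rho m\le m_0$. Since $a<1$, Lemma 2 gives $m'/m<m_0'/m_0$. Consequently
$$
(\log\rho)''=\rho m'-m_0'<(\rho m/m_0-1)\,m_0'\le0 .
$$
Every critical point in the region $\rho\le\rho_c$ is therefore a nondegenerate maximum.

Suppose that $\rho(x_0)\le\rho_c$ for some $x_0$. There are two cases.

- If $\rho'(x_0)>0$, then $\rho'>0$ on all of $(-\infty,x_0]$, because the nearest zero of $\rho'$ to the left could not be a maximum. This contradicts $\rho(-\infty)=1$.
- If $\rho'(x_0)\le0$, the same reasoning gives $\rho'<0$ on $(x_0,\infty)$. Then eventually $0<\rho\le\kappa-\delta$ for some $\delta>0$, which contradicts Lemma 1.

Hence $\rho>\min(1,\kappa)$ everywhere. Equation (8) now gives $\kappa>\min(1,\kappa)$. We conclude that
$$
\kappa>1,\qquad \rho(x)>1\quad\text{for all }x.\tag{11}
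$$
This proves (i). It also shows that $\Lambda(t)/t$ increases. By Lemma 1 this ratio is unbounded, so $r=\rho\Lambda/t\to\infty$.

### 3.3 Shape of the inferred base hazard rate

Put $y=(\log r)'$ and $u=\log(\rho m/m_0)$, so that $y=m_0(e^u-1)$. From (9)–(11),
$$
u'=y-\big[(\rho-k)(1-a)+ka(\kappa-1)\big]<y .
$$
If $u\le0$ at some point, then $u$ decreases from there on, and so does $r$. This is impossible because $r\to\infty$. Thus $y>0$ everywhere, and $r$ increases strictly.

It remains to show that $r(0)<1$. Regard $\xi$ as a function of the independent variables $(Y,\mu_0,Q)$. Differentiating (1), with $T=\mu_0e^{-Y}$, gives
$$
\partial\xi/\partial Y=\kappa a+\rho(1-a)>1 .
$$
The conditional mean of $\xi-Y$ given $Y$ is therefore strictly increasing. It averages to zero, so $\langle e^Y(\xi-Y)\rangle>0$. Hence
$$
\langle e^\xi\rangle\ge\langle e^Y(1+\xi-Y)\rangle>\langle e^Y\rangle ,
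$$
which says that $r(0)<1$. This completes the proof of (ii). ∎

## 4. The size of the bias

We now allow censoring. Define three averages over the observed events:
$$
c_+=\langle\mu_0\,|\,\Delta=1\rangle,\qquad c_-=\langle m_0'(\log T)\,|\,\Delta=1\rangle,\qquad V=\langle\mathrm{Var}_T(Y)\,|\,\Delta=1\rangle .
$$

**Theorem 3.** *In the setting of Section 2.1, $0<c_-\le c_+\le1$. There are absolute constants $\varepsilon_0,C>0$ such that, for all $S>0$, all independent censoring laws and all $\varepsilon\le\varepsilon_0$,*
$$
c_-\varepsilon-C\varepsilon^2\le\kappa-1\le c_+\varepsilon+C\varepsilon^2,\qquad |v^2-\varepsilon|\le C\varepsilon^2 .\tag{12}
$$
*The supremum over all signal strengths and censoring laws, at a given $\varepsilon$, satisfies*
$$
\sup|\kappa-1|=\varepsilon+O(\varepsilon^2).\tag{13}
$$
*For fixed $S$ and a fixed censoring law,*
$$
\lim_{\varepsilon\to0}\frac{\kappa-1}{\varepsilon}=\frac1V-\frac1{S^2}.\tag{14}
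$$

In the proof, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless indicated, and $\varepsilon$ is sufficiently small.

### 4.1 Averages over risk sets

Write $\langle\cdot\rangle_e=\langle\cdot\rangle/q$. For a function $F$ of an individual and a time $t\le T$, put
$$
\Pi F=\Big\langle\int_0^TF\,e^Y\,dt\Big\rangle_e .
$$
This defines a probability measure. Under $\Pi$ the pair $(t,Y)$ has the law of $(T,Y)$ given $\Delta=1$, and $Q$ is an independent standard Gaussian variable. If $F$ does not depend on $t$, then $\Pi F=\langle\mu_0F\rangle_e$.

Let $H=te^Y$ be the hazard accumulated by time $t$. Its density under $\Pi$ is $e^{-H}$ times a non-increasing function, so $H$ is stochastically smaller than a unit exponential variable. Given $(t,Y)$, the remaining hazard $\mu_0-H$ is a unit exponential variable stopped by censoring. Hence
$$
c_+=\Pi H\le1,\qquad \Pi e^{\mu_0/2}\le4 .\tag{15}
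$$
Together with (6), this gives $0<c_-\le c_+\le1$.

The variable $M=g_0+H$ is the increment after time $t$ of the individual's counting process martingale. It has mean zero given $(t,Y)$. We have
$$
\Pi M^2=\Pi\Delta=c_+,\qquad \langle\mu_0^2\rangle_e=2\Pi H=2c_+,\qquad \langle g_0^2\rangle_e=1 .\tag{16}
$$

For any $\eta\in L^2$ with $\mathcal L(\eta)<\infty$, let $D_\eta=e^{\eta-Y}R_Y(t)/R_\eta(t)$. Then $\Pi(D_\eta|t)=1$, and direct substitution gives
$$
[\mathcal L(\eta)-\mathcal L(Y)]/q=\Pi(D_\eta-1-\log D_\eta)-\langle g_0\eta\rangle_e .\tag{17}
$$
We write $D=D_\xi$, so that $\mu-\mu_0=\int_0^T(D-1)e^Ydt$.

Let $\mathcal U$ consist of the sums of a $\Pi$-integrable function of $t$ and a multiple of $Y$. Since $\langle gY\rangle=\langle g_0Y\rangle=0$,
$$
\Pi\big((D-1)u\big)=0\qquad\text{for all }u\in\mathcal U .\tag{18}
$$

### 4.2 Preliminary bounds

**Lemma 3.** *We have $v^2\le C\varepsilon$ and $\varepsilon\le\tau\le C\varepsilon$.*

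*Proof.* Take $\eta$ on the segment from $Y$ to $\xi$, with $0<\sigma=\|\eta^\perp\|\le1$. Since $Y\in\mathcal C$, convexity gives $\mathcal L(\eta)\le\mathcal L(Y)$. As $\xi$ lies on the boundary of $\mathcal C$, we can write
$$
\eta^\perp=\sqrt{1-\zeta}\,\sigma Q+n,\qquad \langle n^2\rangle_e=\varepsilon\sigma^2 .
$$
By (16), $\langle g_0\eta\rangle_e=\langle g_0n\rangle_e\le\sqrt\varepsilon\,\sigma$ and $\Pi|n|\le\sqrt{2\varepsilon}\,\sigma$.

Now $\log D_\eta$ is the sum of $\eta^\perp$ and a function of $(t,Y)$. The Gaussian term is independent of that function, and $n$ is small by Markov's inequality. So $|\log D_\eta|\ge\sigma/4$ with $\Pi$-probability at least $1/2$. Equation (17) gives
$$
c\sigma^2\le\Pi(D_\eta-1-\log D_\eta)\le\sqrt\varepsilon\,\sigma .
$$
Thus $\sigma\le C\sqrt\varepsilon<1$. The segment never reaches $\sigma=1$, so these bounds hold at $\eta=\xi$. This gives $v^2\le C\varepsilon$. Pinsker's inequality also gives
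$$
\langle|g-g_0|\rangle_e\le\Pi|D-1|\le C\sqrt\varepsilon .
$$

Given $\Delta=1$, we have $\mu_0\le1/2$ with probability at least $1-e^{-1/2}$. Hence $\langle\Delta|g_0|\rangle_e\ge c$, and so $\langle g^2\rangle_e\ge\langle\Delta|g|\rangle_e^2\ge c$. The last equation in (3) now gives $\tau\le C\varepsilon$. The middle one gives $\tau\ge\varepsilon$, since $\langle\mu\rangle_e=1$. ∎

### 4.3 Averaging over the Gaussian noise

The noise $vQ$ is of order $\sqrt\varepsilon$, and would mask a bias of order $\varepsilon$. We therefore average over $Q$ alone, and denote this average by a bar.

By (1), $\log\mu+\tau\mu=h+vQ$, where $h=\log\Lambda(T)+\kappa Y+\tau\Delta$. The map $h\mapsto\bar\mu$ is an increasing bijection onto $(0,\infty)$. So we can define a function $\omega$ by
$$
\omega(\bar\mu)=h+v^2/2-\log\bar\mu .
$$
Then $\omega(0)=0$. Since $d\bar\mu/dh=\overline{\mu a}$, we have $\omega'=\tau\,\overline{\mu\cdot\mu a}/(\bar\mu\;\overline{\mu a})$.

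Both $\mu$ and $\mu a$ increase with $Q$, so their covariance is non-negative. Their logarithmic $Q$-derivatives are $va$ and $va^2$. The Gaussian Poincaré inequality therefore gives $\overline{F^2}\le\bar F^2/(1-v^2)$ for both of them. By Cauchy–Schwarz,
$$
\tau\le\omega'\le\tau/(1-v^2).\tag{19}
$$

From the definition of $D$,
$$
\log\bar D=u_*+\tau\Delta-\omega(\bar\mu),\qquad u_*=\log r(t)+(\kappa-1)Y+v^2/2 .\tag{20}
$$
The function $\log r$ is $\Pi$-integrable by (A.1), so $u_*\in\mathcal U$. We have no uniform control of $u_*$, but (18) removes it. Put
$$
d=\bar\mu-\mu_0,\qquad J=\Pi\big((\bar D-1)\log\bar D\big),\qquad \Gamma=\langle d\,g_0\rangle_e=1-\langle gg_0\rangle_e .
$$
Equations (18) and (20) give the exact identity
$$
J=\big\langle d\,(\tau\Delta-\omega(\bar\mu))\big\rangle_e .\tag{21}
$$

We will use two elementary inequalities, valid for all real $z$:
$$
b(e^z-1)\le z(e^z-1)+\tfrac14b^2e^{|b|}\qquad(b\in\mathbb R),\tag{22}
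$$
$$
bz\le z(e^z-1)+\tfrac14b^2+C|b|^3\qquad(|b|\le\tfrac12).\tag{23}
$$
For (22), note that $(e^z-1)(b-z)$ is positive only for $z$ between $0$ and $b$, where it is at most $e^{|b|}z(b-z)$. For (23), note that $z(b+1-e^z)$ is positive only for $z$ between $0$ and $\log(1+b)$, where it equals $z(b-z)+O(|b|^3)$.

Let $\tilde\omega=\omega(\mu_0)-\tau\mu_0$. By (19) and Lemma 3, $0\le\tilde\omega\le C\varepsilon^2\mu_0$. Also $d\,(\omega(\bar\mu)-\omega(\mu_0))\ge\tau d^2$. So (21) gives
$$
J+\Pi\big((\bar D-1)\tilde\omega\big)+\tau\langle d^2\rangle_e\le\tau\Gamma .
$$
We apply (22) with $z=\log\bar D$ and $b=-\tilde\omega/\varepsilon$, and use (15). The result is
$$
(1-\varepsilon)J+\tau\langle d^2\rangle_e\le\tau\Gamma+C\varepsilon^3 .\tag{24}
$$

### 4.4 Upper and lower bounds

**Upper bound on $\Gamma$.** For any $u\in\mathcal U$, (18) gives $\Gamma=\Pi((\bar D-1)(g_0+u))$. Suppose that $\Pi e^{|g_0+u|/K}\le K$. For $\varepsilon$ small in terms of $K$, inequality (22) with $b=2\tau(g_0+u)$ gives
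$$
2\tau\Gamma\le J+\tau^2\,\Pi(g_0+u)^2+C_K\varepsilon^3 .\tag{25}
$$
By (15), the choice $u=m_0=\Pi(H|t)$ is allowed with an absolute $K$. With this choice, (24) and (25) give $J\le C\varepsilon^2$. We may therefore replace $1-\varepsilon$ by $1$ in (24). Adding the two inequalities then yields, for every allowed $u$,
$$
\Gamma+\langle d^2\rangle_e\le\tau\,\Pi(g_0+u)^2+C_K\varepsilon^2 .\tag{26}
$$
For $u=m_0$ we have $g_0+u=M-(H-m_0)$. By (6) and (16), its mean square is $2c_+-c_-$.

**Lower bound on $\Gamma$.** Let $F$ be a function that does not depend on $Q$, with
$$
\Pi(F|t)=0,\qquad \Pi(FY)=0,\qquad |F|\le\min\{K(1+\mu_0),\,1/4\tau\}.
$$
Then $\Pi(Fu_*)=0$. By (15) and Cauchy–Schwarz, $\Pi|Fd|\le C_K\langle d^2\rangle_e^{1/2}$. So (19) and (20) give
$$
\Pi(F\log\bar D)\ge\tau\,\Pi(Fg_0)-C_K\varepsilon^2-C_K\varepsilon\langle d^2\rangle_e^{1/2}.
$$
Inequality (23) with $b=2\tau F$ turns this into
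$$
J\ge\tau^2\,\Pi(2Fg_0-F^2)-C_K\varepsilon^3-C_K\varepsilon^2\langle d^2\rangle_e^{1/2}.
$$
We insert this in (24). The term $\tau\langle d^2\rangle_e$ absorbs the last error at a cost $C_K\varepsilon^3$. Hence
$$
\Gamma\ge\tau\,\Pi(2Fg_0-F^2)-C_K\varepsilon^2 .\tag{27}
$$

We choose for $F$ the martingale increment $M$, stopped when the remaining hazard reaches $B=1/4\tau$:
$$
F=\Delta\,1_{\mu_0-H\le B}-\min(\mu_0-H,B).
$$
It has mean zero given $(t,Y)$, and is allowed with $K=1$. By optional stopping,
$$
\Pi(Fg_0)=\Pi F^2=\Pi(\Delta\,1_{\mu_0-H\le B})\ge c_+-e^{-B}.
$$
With (26), we have now shown that
$$
\tau c_+-C\varepsilon^2\le\Gamma\le\tau(2c_+-c_-)+C\varepsilon^2,\qquad \langle d^2\rangle_e\le C\varepsilon .\tag{28}
$$

**The remaining factor in (4).** We have $\langle\mu a\rangle_e=1-\tau\langle G(\mu)\rangle_e$, where $G(\mu)=\mu^2/(1+\tau\mu)$.

If $|f(\mu_0)|\le2\mu_0$, then (22) with $b=\pm\varepsilon f(\mu_0)$ gives $\langle d\,f(\mu_0)\rangle_e=O(\varepsilon)$, because $J\le C\varepsilon^2$. Since $G$ is convex and $0\le G'(\mu)\le2\mu$,
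$$
\langle G(\mu)\rangle_e\ge\langle G(\mu_0)+G'(\mu_0)d\rangle_e=2c_++O(\varepsilon).
$$
In the other direction,
$$
\langle G(\mu)\rangle_e\le\frac{\langle(\mu_0+d)^2\rangle_e}{1-v^2}=2c_++O(\varepsilon).
$$
Thus $\langle\mu a\rangle_e=1-2c_+\tau+O(\varepsilon^2)$, and (3) gives $\tau=\varepsilon+O(\varepsilon^2)$. Equation (4) becomes
$$
\kappa=1+2c_+\varepsilon-\Gamma+O(\varepsilon^2).\tag{29}
$$
With (28), this proves the bounds on $\kappa$ in (12). Finally,
$$
\langle g^2\rangle_e=1-2\Gamma+\langle d^2\rangle_e+\langle\overline{\mu^2}-\bar\mu^2\rangle_e=1+O(\varepsilon),
$$
so (3) gives $v^2=\varepsilon+O(\varepsilon^2)$.

### 4.5 Optimality and the exact coefficient

Without censoring, (6) gives
$$
1-c_-=\langle\mathrm{Var}_T(\mu_0)\rangle\le\langle(\mu_0-T)^2\rangle=2\langle(1-e^{-Y})^2\rangle .
$$
This tends to zero as $S\to0$. The remainder in (12) is uniform in $S$, so (13) follows.

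For (14), fix $S$ and the censoring law. Put $A=\Pi\,\mathrm{Cov}_t(\mu_0,Y)$. By (6), $A=1-V/S^2$ and $c_-=A/S^2$. The minimum of $\Pi(g_0+u)^2$ over $\mathcal U$ is attained at
$$
u=m_0+(A/V)\big(Y-\langle Y\rangle_t\big),
$$
and equals $2c_+-c_--A^2/V$. This $u$ is allowed in (26), because the density (5) is strongly log-concave, uniformly in $t$.

The residual $g_0+u$ is centred given $t$ and orthogonal to $Y$. It is an $L^2$ limit of bounded functions with the same two properties. To construct them, truncate it, centre given $t$, and subtract a small multiple of one fixed bounded, conditionally centred function that is not orthogonal to $Y$. Each such function is allowed in (27) for small $\varepsilon$.

The two bounds on $\Gamma/\varepsilon$ therefore have the same limit. By (29),
$$
\frac{\kappa-1}{\varepsilon}\to\frac A{S^2}+\frac{A^2}V=\frac1V-\frac1{S^2}.\qquad∎
$$

## 5. Applications

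### 5.1 Events per variable

Suppose the asymptotic relative bias must stay below a small tolerance $b$, whatever the signal strength and the independent censoring law. By (13), the required number of events per variable is
$$
1/b+O(1).
$$
To leading order, the rule of ten thus corresponds to a worst-case bias of ten per cent.

This worst case is approached with weak signals and no censoring. If events occur while the individuals' accumulated hazards are still small, then $c_+$ is small, and so is the leading term in (12). This is consistent with reports that fewer than ten events per variable often suffice [3].

### 5.2 Dependence on the signal strength

The variational ansatz of [4] takes $\Lambda\propto\Lambda_0^\rho$ with constant $\rho$. Its authors found numerically that $\rho=w/S$, and left the proof open. Equation (8) supplies it, because the derivation of (8) uses only (1) and $\langle gY\rangle=0$, which also hold within that ansatz.

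By Theorem 2 the ansatz is never exact. The true exponent is 1 at short times, and $\rho_\infty>\kappa$ at long times.

The ansatz also predicts that $\kappa$ is independent of $S$. Without censoring, the coefficient (14) tends to 1 as $S\to0$, by Section 4.5. As $S\to\infty$ we have $(\log T)/S^2\to0$ in probability, so (5) tends to the density $e^{s-e^s}$, whose variance is $\pi^2/6$. Also $V\le\mathrm{Var}(s)=\pi^2/6$. Hence $V\to\pi^2/6$, and the coefficient tends to $6/\pi^2\approx0.61$. So $\kappa$ does depend on $S$.

For the overfitting measure of [4] we can establish this dependence at every $\zeta$. Without censoring, its RS value is
$$
E(\zeta,S)=-\langle\log r(T)\rangle=\mathcal L(\xi)-\mathcal L(Y),
$$
and more negative values mean more overfitting.

**Theorem 4.** *Without censoring, $E(\zeta,S)$ is strictly increasing in $S$ for every $\zeta\in(0,1)$.*

*Proof.* For any $\eta$ of finite loss, $\mathcal L(\eta)-\mathcal L(Y)$ is the minimum over positive functions $f$ of
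$$
\mathcal E(\eta,f)=\Big\langle e^\eta\int_0^Tf-(\eta-Y)-\log f(T)-1\Big\rangle .
$$
The unique minimiser is $f=R_Y/R_\eta$.

Let $S_1<S$. Split $Y=Y_1+Y_2$ into independent centred Gaussian variables, with $\mathrm{Var}\,Y_1=S_1^2$. The pair $(Y_1,Te^{Y_2})$ follows the model of strength $S_1$ and is independent of $Y_2$. We give the functionals of that model the subscript 1.

Given $Y_2=y$, put $\xi_y=\xi-y$ and $r_y(t)=r(te^{-y})$. Substitution and convexity give
$$
E(\zeta,S)=\langle\mathcal E_1(\xi_y,r_y)\rangle_y\ \ge\ \langle\mathcal L_1(\xi_y)\rangle_y-\mathcal L_1(Y_1)\ \ge\ \mathcal L_1(\langle\xi_y\rangle_y)-\mathcal L_1(Y_1).
$$
Here $\langle\xi_y\rangle_y=\kappa Y_1+\langle\xi^\perp\rangle_y$. Averaging preserves the inner product with $Q$ and cannot increase the norm. So this function lies in the cone $\mathcal C$ of the weaker model, and $E(\zeta,S)\ge E(\zeta,S_1)$.

Suppose equality holds. Then almost all the $\xi_y$ differ by constants, by the strict convexity noted in Appendix A. The corresponding $r_y$ are their minimisers, so they are proportional to one another. They share the value $r(0)>0$, so they coincide and $r$ is constant. This contradicts Theorem 2. ∎

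## 6. Discussion

For uncensored data with Gaussian covariates, the overfitting pattern seen in [4] is unavoidable in the proportional limit. No signal strength or base hazard rate reverses it. With independent censoring and sufficiently many events per variable, the size of the bias is controlled by that number alone, with an optimal leading constant. The traditional rule therefore has a mathematical basis in Cox regression that it lacks in logistic regression.

The results have limits. We have not evaluated $\varepsilon_0$ or $C$, so Theorem 3 does not certify a numerical bound at exactly ten events per variable. Its uniformity concerns the limiting bias, with $N\to\infty$ taken first. It also concerns the bias of the coefficients, whereas predictive accuracy depends in addition on $v^2/S^2$. With censoring, we have proved $\kappa>1$ only for sufficiently small $\varepsilon$ in each fixed model.

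Natural next steps are an explicit bound for all $\varepsilon<1$, a version of the maximum principle that allows censoring, and the treatment of non-Gaussian covariates.

## Appendix A. Derivation of the order parameter equations

We obtain the RS equations as optimality conditions of a convex problem in $L^2$. This device follows Bellec and Koriyama [14], who used it for separable losses.

Let $P(t)=\mathrm{Prob}(T\ge t)$. Jensen's inequality gives
$$
\log R_\xi(t)\ge\log P(t)-\|\xi\|/\sqrt{P(t)} .\tag{A.1}
$$
Since $\mathrm{Prob}(P(T)\le u)\le u$, the right-hand side at $t=T$ is bounded in $L^{3/2}$ when $\|\xi\|$ is bounded. The same holds for empirical distributions.

By Fatou's lemma $\mathcal L$ is lower semicontinuous, and by Hölder's inequality it is convex. It is invariant under the addition of constants. It is strictly convex otherwise, because events occur arbitrarily close to $t=0$. Adding a bounded, strictly decreasing function of $T$ lowers any finite value of $\mathcal L$. So $\mathcal L$ has no unconstrained local minimum.

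**Existence.** Suppose $\xi_n\in\mathcal C$, $\mathcal L(\xi_n)\le\mathcal L(0)$ and $\|\xi_n\|\to\infty$. Along a subsequence, $\xi_n/\|\xi_n\|$ converges weakly to some $\eta\in\mathcal C$. This limit is nonzero, because every element of $\mathcal C$ obeys
$$
\|\xi\|^2\le\langle\xi Z\rangle^2+\langle\xi Q\rangle^2/(1-\zeta).
$$
By convexity and weak lower semicontinuity, $\mathcal L(\ell\eta)\le\mathcal L(0)$ for all $\ell>0$.

Let $W(t)$ be the essential supremum of $\eta$ on $\{T\ge t\}$. Dividing by $\ell$ and using Fatou's lemma gives $\langle\Delta(W(T)-\eta)\rangle\le0$. The integrand is almost surely non-negative, as $W$ is monotone and the event times have no atoms. Hence $\eta=W(T)$ on $\{\Delta=1\}$. It follows that
$$
\langle\eta Q\rangle=\langle(1-\Delta)\eta^\perp Q\rangle\le\sqrt{1-q}\,\|\eta^\perp\| .
$$
Since $\zeta<q$, this forces $\eta^\perp=0$. Then $Z$ is a function of $T$ on $\{\Delta=1\}$, contrary to (5). Minimising sequences are therefore bounded, and a minimiser exists.

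**Uniqueness.** A minimiser lies on the boundary of $\mathcal C$. It has mean zero, since otherwise subtracting its mean would move it into the interior. Strict convexity now makes it unique.

**The equations.** The point $Q$ is interior to $\mathcal C$ and has finite loss. So there is a Lagrange multiplier $\nu$, which is positive because there is no unconstrained minimum.

The derivative of $\mathcal L$ in a bounded direction $f$ is $-\langle gf\rangle$, where $g=\Delta-\Lambda(T)e^\xi$ and $\Lambda$ is given by (2). Thus
$$
g=\nu\big(\sqrt{1-\zeta}\;n-Q\big),
$$
where $n$ is a subgradient of $\xi\mapsto\|\xi^\perp\|$. In particular $\|n\|\le1$ and $\langle nZ\rangle=0$. This gives $\langle gY\rangle=0$ and $\langle gQ\rangle<0$. So $\xi$ depends on $Q$, and $n=\xi^\perp/\|\xi^\perp\|$.

Setting $v=\|\xi^\perp\|/\sqrt{1-\zeta}$, $\tau=v/\nu$ and $\kappa=\langle\xi Z\rangle/S$ gives (1). The boundary condition reads $\langle\xi Q\rangle=(1-\zeta)v$. It yields $\tau^2\langle g^2\rangle=\zeta v^2$ and $\tau\langle gQ\rangle=-\zeta v$. Gaussian integration by parts gives $\langle gQ\rangle=-v\langle\mu a\rangle$, which completes (3).

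## Appendix B. Convergence of the Cox and Breslow estimators

Write the vector of linear predictors as $w\mathbf Z+\mathbf x$, where $\mathbf x=\tilde X\tilde{\boldsymbol\beta}$ and $\tilde{\boldsymbol\beta}$ is the component of $\boldsymbol\beta$ orthogonal to $\boldsymbol\beta^\star$. The $N\times(p-1)$ Gaussian matrix $\tilde X$ is independent of $(Z_i,T_i,\Delta_i)_{i\le N}$. Its range $\mathcal V$ has the law of the kernel of an $(N-p+1)\times N$ standard Gaussian matrix $\mathsf G$.

Let $\mathbf Q\sim\mathcal N(0,I_N)$ and $\chi^2\sim\chi^2_{N-p+1}$ be independent, and put $\mathcal C_N=\{\mathbf x:\chi|\mathbf x|\le\mathbf Q\cdot\mathbf x\}$. We use the Gaussian min–max theorem [15, 16] for $\min_{\mathbf x\in\mathcal S}\max_{|\mathbf u|\le1}\mathbf u\cdot\mathsf G\mathbf x$. It states that, for compact $\mathcal S\subset\mathbb R^N$,
$$
\mathrm{Prob}(\mathcal S\cap\mathcal V\ne\emptyset)\le2\,\mathrm{Prob}(\mathcal S\cap\mathcal C_N\ne\emptyset).\tag{B.1}
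$$
If $\mathcal S$ is also convex, then
$$
\mathrm{Prob}(\mathcal S\cap\mathcal V=\emptyset)\le2\,\mathrm{Prob}(\mathcal S\cap\mathcal C_N=\emptyset).\tag{B.2}
$$
We apply these conditionally on $(Z_i,T_i,\Delta_i)$, to the $\mathbf x$-projections of subsets of
$$
\mathcal B=\{(w,\mathbf x):|w|\le K,\ |\mathbf x|\le K\sqrt N\},\qquad K=\|\xi\|+2 .
$$
Let $\mathcal S_\delta$ be the convex subset of $\mathcal B$ on which $L_N(w\mathbf Z+\mathbf x)\le\mathcal L(\xi)+\delta$.

**Step 1: the value $\mathcal L(\xi)$ is approached.** Mix $\xi$ with a small amount of $Q$, and truncate. By convexity and dominated convergence, this gives a bounded $\eta$ in the interior of $\mathcal C$ with $\mathcal L(\eta)<\mathcal L(\xi)+\delta$.

Evaluate $\eta$ on the sample. The Glivenko–Cantelli theorem and (A.1) give $L_N\to\mathcal L(\eta)$. By the law of large numbers, the vector $(\eta^\perp_i)$ lies in $\mathcal C_N$ with probability tending to one. By (B.2), $\mathcal S_\delta$ then meets $\mathbb R\times\mathcal V$ with probability tending to one.

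**Step 2: near-minimisers converge.** We work on the almost sure event on which the empirical law of $(Z_i,T_i,\Delta_i,Q_i)$ converges, together with its second moments, and $\chi^2/N\to1-\zeta$. Take any $(w_N,\mathbf x_N)\in\mathcal B$ with $\mathbf x_N\in\mathcal C_N$ and $\limsup L_N\le\mathcal L(\xi)$.

Along a subsequence, $w_N\to w$ and $|\mathbf x_N|/\sqrt N\to\sigma$. The joint empirical law of the sample and $\mathbf x_N$ converges to that of some $(Z,T,\Delta,Q,X)$. By Helly's theorem, $R_N$ converges to a monotone function $R_\infty$, possibly taking the value infinity. Uniform integrability of $x_iQ_i$ gives
$$
\sqrt{1-\zeta}\,\|X\|\le\sqrt{1-\zeta}\,\sigma\le\langle XQ\rangle .\tag{B.3}
$$
Put $\eta=wZ+X$. Fatou's lemma and (A.1) give $R_\infty\ge R_\eta$ almost everywhere, and
$$
\mathcal L(\eta)\le\langle\Delta[\log R_\infty(T)-\eta]\rangle\le\mathcal L(\xi).\tag{B.4}
$$

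By (B.3), the conditional mean of $\eta$ given $(Z,T,\Delta,Q)$ lies in $\mathcal C$. By Jensen's inequality it has strictly smaller loss than $\eta$, unless the two are equal. Uniqueness therefore gives $\eta=\xi$.

Since $\xi$ lies on the boundary of $\mathcal C$, (B.3) now reads $\|\xi-wZ\|\le\sigma\le\|\xi^\perp\|$. So $w=\kappa S$ and $\sigma=\|\xi^\perp\|$. Equality in (B.4) gives $R_\infty=R_\xi$ at almost every event time. Breslow's formula then converges to $\Lambda(t)$, by bounded convergence.

**Step 3: transfer to the data.** Fix $t$ and a tolerance. Consider the closed part of $\mathcal S_\delta$ on which $w$, $|\mathbf x|/\sqrt N$ or Breslow's formula differs from its limit by at least that tolerance. By Step 2 and (B.1), the probability that this set meets $\mathbb R\times\mathcal V$ vanishes as $N\to\infty$ and then $\delta\to0$.

With Step 1, the minimisers of $L_N$ on $\mathcal B\cap(\mathbb R\times\mathcal V)$ therefore have the stated limits. With high probability they are interior to $\mathcal B$, and hence are global minimisers. The minimiser is unique, because the first risk set has more than $p+1$ members with high probability, which makes the loss almost surely strictly convex in $\boldsymbol\beta$.

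Finally, write $\tilde X=O\mathsf A$, where the columns of $O$ form an orthonormal basis determined by $\mathcal V$. The matrix $\mathsf A\mathsf A^{\mathsf T}$ is Wishart with $N$ degrees of freedom, and is independent of $\mathcal V$ and of the fitted $\mathbf x$. So $|\mathbf x|^2/|\tilde{\boldsymbol\beta}|^2$ has the law $\chi^2_{N-p+2}$. Hence $|\tilde{\boldsymbol\beta}|^2\to\|\xi^\perp\|^2/(1-\zeta)=v^2$. This completes the proof of Theorem 1. ∎

## Appendix C. Asymptotic form of the inferred base hazard rate

We prove Theorem 2(iii). Put $\phi=\log\Lambda$, $\psi=\phi-\kappa x$ and $I(x)=\int_0^x\psi_+$, where $\psi_+=\max(\psi,0)$. Constants may now depend on $S$ and $\zeta$. By (11), $\phi\ge x-O(1)$.

Equation (1) reads $\tau\mu+\log\mu=h$, now with $h=\psi+\kappa s+vQ+\tau$. Treating $\mu\le1$ and $\mu>1$ separately gives $|\tau\mu-h_+|\le C+\log(1+h_+)$. With (7), this yields $\tau m=\psi_++O(\log\phi)$ as $x\to\infty$.

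We integrate $(\log r)'=\rho m-m_0$, using $\rho=\phi'=\psi'+\kappa$ and (7). The result is
$$
\tfrac12\psi_+^2+\kappa I=\frac{\tau x^2}{2S^2}+\tau\log r+O(\phi\log\phi).\tag{C.1}
$$

We claim that $\phi=O(x)$. Suppose $\phi(x_0)\ge Kx_0$, with $K$ and $x_0$ large. Since $\log r=\log\phi'+\phi-x$, equation (C.1) gives $\phi'\ge e^{c\phi^2}$ on $[x_0,x_0+1]$. Then $\phi$ would diverge inside this interval, which is impossible. This proves the claim.

Since $r$ increases, $r(0)\le r(t)\le\Lambda(2t)/t$. So $\log r=O(x)$ as well.

Let $\alpha>0$ solve $\alpha^2+\kappa\alpha=\tau/S^2$, and put $F=I-\alpha x^2/2$. Equation (C.1) becomes
$$
\tfrac12(\psi_++\alpha x)F'+\kappa F=O(x\log x).
$$
Thus $|F|$ decreases wherever it exceeds a fixed multiple of $x\log x$. It follows that $F=O(x\log x)$, and then that $F'=O(\log x)$. We conclude that $\phi=(\kappa+\alpha)x+O(\log x)$, where $\kappa+\alpha=\rho_\infty$. ∎
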